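# A Classification of Noisy Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data format specifies which sequences a learner may receive for a language. It is symmetric if the words in the data can be renamed. It is shown that, relative to all sufficiently powerful oracles, the learning power of a symmetric Borel format is determined by a set of patterns, each consisting of six sizes. This invariant decides all inclusions between such formats, and its possible values are determined. Hence there are only countably many symmetric models of noise, every family of pairwise incomparable ones is finite, and each has a characterization in the style of Angluin's theorem. If the noise acts on each word separately, exactly nine models remain: Gold's two, Stephan's three, three mirror images, and one that is useless. Furthermore, a corresponding list of seven models is obtained for partial identification.

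## 1 Introduction

Observations can be unreliable in many ways. False reports may be added, true ones may be lost, and a report may be withdrawn and later reinstated. Every rule for the permitted errors gives its own variant of Gold's identification in the limit [10]. One would like to know how many essentially different variants there are and how to compare them.

These variants have mostly been studied one at a time. Osherson, Stob and Weinstein [17] and Fulk and Jain [9] considered texts with intrusions and omissions. Stephan [18] introduced three models in which the data still determine the language. In a *very noisy text* for $L$, the words occurring infinitely often are exactly those of $L$. In a *noisy text*, moreover, only finitely many positions carry a word outside $L$. In a *noisy informant*, the pair $(x,b)$ occurs infinitely often iff $b=L(x)$.

Stephan proved that learning from noisy informant with oracle $A$ is the same as finite learning from informant with oracle $A'$. He found no such equivalence for noisy text. He also showed that the class of all r.e. sets is partially identifiable from noisy text and noisy informant, but not from very noisy text. Further criteria, and characterizations for indexed families, were treated in [5, 6].

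The topological view of learning is developed by Kelly [15] and by de Brecht and Yamamoto [4]. Case and Kötzing [7] distinguish topological from computational separations between given criteria. The present paper classifies all formats that satisfy one symmetry condition.

**Definition 1.1** A *language* is an r.e. subset of $\omega$, and numbers are also called *words*. A *format* $F$ assigns to every language $L$ a nonempty Borel set $F(L)\subseteq\omega^\omega$ of *presentations*. Pairs and the pause symbol $\#$ are coded by numbers. One sequence may present several languages.

A *learner* is a total function $M$ from strings to indices. It *identifies $L$ on $T$* if $M(T{\restriction}n)$ converges to an index of $L$. It *learns* a class $\mathcal L$ from $F$ if it identifies every $L\in\mathcal L$ on every $T\in F(L)$. The classes with an $A$-recursive learner form $\mathrm{Lim}F[A]$. The format is *degenerate* if no learner learns from it a class containing two languages.

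A *renaming* is a map $\pi:\omega\to\omega\cup\{\bot,\top\}$ which takes no number twice as a value. Sets are identified with their characteristic functions, extended by $X(\bot)=0$ and $X(\top)=1$, so $X\circ\pi$ is again a set. The format $F$ is *symmetric* if there is a continuous map $\Phi$, defined on all pairs of a renaming and a presentation, such that

$$T\in F(L)\ \Rightarrow\ \Phi(\pi,T)\in F(L\circ\pi)\qquad\text{whenever } L\circ\pi \text{ is r.e.}$$

A renaming permutes words, drops words and adds words of known status. All text models mentioned above are symmetric: output $x$ once for each occurrence of $\pi(x)$, and infinitely often if $\pi(x)=\top$. Informants are treated similarly. Models which depend on an ordering of the words, such as Jain's density bounds [12], are outside the scope of this paper.

A format may hide its data behind a nonrecursive code. Formats are therefore compared *on a cone*, that is, for all oracles $A\geq_T Z$ with a suitable fixed $Z$. Both learners receive the same oracle $A$. Two formats are *equivalent* if $\mathrm{Lim}F[A]=\mathrm{Lim}G[A]$ on a cone. No bound on $Z$ is claimed.

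The notation is standard. $W_e$ is the $e$-th r.e. set, RE is the class of all languages, $K$ is the halting problem and $A'$ is the jump of $A$. The cylinder $[\sigma]$ consists of the infinite extensions of $\sigma$. Every continuous map on a subset of $\omega^\omega$ is computable from some oracle. A format $F$ *translates into* $G$ if one continuous map sends $F(L)$ into $G(L)$ for all $L$.

The main cited tool is Martin's theorem [16], [13, Theorem 20.5]: a two-player game of length $\omega$ with Borel payoff, on a tree without terminal nodes over an arbitrary discrete set of moves, is determined.

Section 2 attaches to each format a set $\mathrm{Pat}(F)$ of patterns. Section 3 proves the main result: for symmetric $F$ and $G$ with $F$ nondegenerate,

$$\mathrm{Lim}F[A]\subseteq\mathrm{Lim}G[A]\text{ on a cone}\quad\Leftrightarrow\quad\mathrm{Pat}(G)\subseteq\mathrm{Pat}(F).$$

It also characterizes the learnable classes. Section 4 determines the range of the invariant. Section 5 shows that the models of Gold and Stephan, with their mirror images, exhaust the nondegenerate ways in which noise can act on single words. Section 6 treats partial identification.

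## 2 Traps and Patterns

Gold's argument against a learner repeatedly pretends to present another language and then returns to the target. A trap records all runs of such an argument, and its pattern counts how the pretended languages differ from the target.

**Definition 2.1** Let $t=bcd$ be one of the six binary strings of length three other than $000$ and $111$. The *cell* $t$ of a triple $(L,H,D)$ of sets is

$$\{x: L(x)=b,\ H(x)=c,\ D(x)=d\}.$$

The *sizes* are $0<1<2<\dots<*<\infty$, where $*$ stands for "finite but unbounded". A *pattern* is a tuple of sizes

$$p=(p_{110},p_{100},p_{101};\ p_{001},p_{011},p_{010}),$$

not all zero, such that $p_{101}>0$ implies $p_{100}\geq *$, and $p_{010}>0$ implies $p_{011}\geq *$. Patterns are ordered coordinatewise.

Let $Q\subseteq 2^\omega$ be the countable set of sequences with finitely many ones. For $q\in Q$, let $\|q\|$ be the length of the shortest prefix containing all ones of $q$. The notation $r\to q$ always refers to $r\in Q-\{q\}$. Sets converge pointwise.

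**Definition 2.2** A *labelling* with *base* $L$ is a family $(L_z)_{z\in2^\omega}$ of languages such that $L_z=L$ iff $z\notin Q$. An oracle computes the labelling if it computes an index of $L_q$ from $q\in Q$. A *trap* for $F$ is a labelling together with a continuous map $f$ such that $f(z)\in F(L_z)$ for all $z$.

A labelling is *regular with pattern $p$* if $H_q=\lim_{r\to q}L_r$ exists for every $q\in Q$ and the cells of $(L,H_q,L_q)$, called the *cells at $q$*, satisfy the following:

- If $p_t\neq *$, then cell $t$ has exactly $p_t$ elements at every $q$.
- If $p_t=*$, then cell $t$ is finite at every $q$, and its size at $r$ tends to infinity as $r\to q$.

$\mathrm{Pat}(F)$ is the set of all patterns which are less than or equal to the pattern of some regular trap for $F$.

For example, let $L=\omega$ and let $L_q$ omit just the code of $q$. A text can list this code once $z$ is seen to differ from $q$. This gives a trap for text with pattern $(1,0,0;0,0,0)$. For noisy text, let $L=\{0\}$ and $L_q=\emptyset$, and present the word $0$ wherever $z$ has a one. This trap has pattern $(0,1,0;0,0,0)$.

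Suppose that the limits $H_q$ exist. Since $H_r$ is a limit of labels of points near $r$, for every $q$ and $n$,

$$L_r{\restriction}n=H_r{\restriction}n=H_q{\restriction}n\quad\text{for all } r\in Q-\{q\}\text{ close enough to } q.\tag{1}$$

So any finite part of the cells $100$ and $101$ at $q$ lies in cell $100$ at all such $r$. If cell $100$ has constant finite size, cell $101$ is therefore empty. The same holds for $011$ and $010$. Since also $L_q\neq L$, every tuple of sizes satisfying the two conditions in Definition 2.2 is a pattern.

A *reparametrization* is a continuous map $h:2^\omega\to2^\omega$ with $h^{-1}(Q)=Q$. Composition with $h$ takes labellings to labellings and traps to traps.

**Lemma 2.3** *Let $(L_z)$ be a labelling.*

(a) *There is a reparametrization $h$, arithmetical in any oracle computing the labelling, such that $(L_{h(z)})$ is regular.*

(b) *If $(L_z)$ and $(L_{h(z)})$ are both regular, where $h$ is any reparametrization, then they have the same pattern.*

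**Proof:** (a): Call a subset of $Q$ *crowded* if it is nonempty and has no isolated points. The proof has three steps.

The first step makes the limits exist. Call a pair $(\sigma,\alpha)$ of binary strings *good* if the points $r\in Q$ with $\alpha\prec L_r$ are dense in $[\sigma]$. A finite union of nowhere dense sets is nowhere dense. So if $(\sigma,\alpha)$ is good, $\tau\succeq\sigma$ and $n\geq|\alpha|$, then there is a good pair $(\tau^+,\beta)$ with $\tau^+\succeq\tau$, $\beta\succeq\alpha$ and $|\beta|=n$.

Build a tree of good pairs whose root is the pair of empty strings. At a node $(\sigma,\alpha)$, pick $q\in Q\cap[\sigma]$ with $\alpha\prec L_q$. For every $n\geq|\sigma|,|\alpha|$, take a good pair $(\tau_n,\beta_n)$ such that $\tau_n$ first differs from $q$ at position $n$, $\beta_n\succeq\alpha$ and $|\beta_n|=n$. Some subsequence of the $\beta_n$ converges to a set $H_q$. The pairs in this subsequence are the successors of the node.

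Let $P$ be the set of picked points. Its members in $[\sigma]$ are exactly those picked at the node $(\sigma,\alpha)$ or its descendants, and their labels extend $\alpha$. Thus $P$ is crowded, and $L_r\to H_q$ as $r\to q$ within $P$.

The second step makes the sizes uniform. For each of the six cells in turn, consider its size as a function on $P$. If some value is taken on a somewhere dense subset of $P$, pass to a crowded subset on which the size is constant. Otherwise choose one point in each nonempty basic open subset of $P$, so that the chosen points have finite and pairwise different sizes. They form a crowded set. Both alternatives, and the limits $H_q$, survive later passages to crowded subsets.

The third step defines $h$. For each binary string $\sigma$ choose $r_\sigma\in P$ and a prefix $\tau_\sigma$ of $r_\sigma$ containing all its ones, as follows. Start with any point of $P$. Put $r_{\sigma0}=r_\sigma$, take $r_{\sigma1}\in P\cap[\tau_\sigma]$ different from $r_\sigma$, and let $\tau_{\sigma0},\tau_{\sigma1}$ be incompatible extensions of $\tau_\sigma$.

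The map $h(z)=\bigcup_n\tau_{z\restriction n}$ is continuous and one-one, and $h(Q)\subseteq P$. Since $r_{\sigma1}$ has more ones than $r_\sigma$, it maps points outside $Q$ to points outside $Q$. So $(L_{h(z)})$ is a regular labelling. All choices can be made as least or leftmost solutions of conditions of a fixed arithmetical complexity.

(b): Let $q\in Q$. The closed set $h^{-1}(h(q))$ is contained in $Q$, so it is nowhere dense. Hence there are points $r\to q$ with $h(r)\to h(q)$ and $h(r)\neq h(q)$. It follows that the new cells at $q$ are the old cells at $h(q)$. Constant sizes stay the same. If $p_t=*$, the new sizes are finite and tend to infinity along these $r$, so the new entry is $*$ as well. ∎

The next lemma produces traps. When $X$ does not depend on $R$, it is the Borel case of the Hurewicz-type theorem of Kechris, Louveau and Woodin [14], and the proof is a variant of the separation games in [13, Section 21]. The parameter $R$ will allow a Borel condition to replace the coanalytic statement that a learner succeeds on all presentations.

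**Lemma 2.4** *Let $X\subseteq\omega^\omega\times\omega^\omega$ be Borel, let $Y\subseteq\omega^\omega\times\omega$ be arbitrary, and let $R_0$ be an oracle. Then one of the following holds.*

(a) *Some $F_\sigma$ set contains $\{y:(\forall R)\,[(y,R)\in X]\}$ and is disjoint from $\{y:(\exists e)\,[(y,e)\in Y]\}$.*

(b) *There are $R\geq_T R_0$ and $R$-recursive maps $z\mapsto y_z$ on $2^\omega$ and $q\mapsto e_q$ on $Q$ such that $(y_z,R)\in X$ for $z\notin Q$ and $(y_q,e_q)\in Y$ for $q\in Q$.*

**Proof:** The case $Y=\emptyset$ is trivial. Otherwise consider the following game, where $\sigma_{-1}$ is empty. In round $k$, player I plays $(y^k,e^k)\in Y$ with $\sigma_{k-1}\prec y^k$. Player II answers with a prefix $\sigma_k$ of $y^k$ longer than $\sigma_{k-1}$ and with a number $R(k)$. Player I wins iff $(\bigcup_k\sigma_k,R)\in X$. Both players can always move and the payoff is Borel, so the game is determined.

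Suppose that II has a winning strategy. Build a countable tree of positions, starting with the empty one. At a position $s$ with last string $\sigma_s$, consider all strings $\sigma$ which the strategy gives in answer to some move of I. For each such $\sigma$, choose one such move and add the resulting position to the tree. Let $U_s$ be the union of these cylinders $[\sigma]$, and put

$$E=\bigcup_s\,([\sigma_s]-U_s).$$

This is an $F_\sigma$ set. If $(y,e)\in Y$ and $\sigma_s\prec y$, then I may play $(y,e)$ at $s$, so $y\in U_s$. Hence $y\notin E$. On the other hand, for every $y\notin E$ one can follow the tree forever through positions with $\sigma_s\prec y$. This play is won by II, so $(y,R)\notin X$ for some $R$. Thus (a) holds.

Suppose that I has a winning strategy. A move of II is described by the two numbers $|\sigma_k|$ and $R(k)$. So the strategy is a countable family of members of $Y$. Let $R$ code this family and $R_0$.

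Given $z$ with ones at the positions $n_0<n_1<\dots$, let II play the length $n_k+1$ and the number $R(k)$ in round $k$. If $z$ has exactly $k$ ones, put $(y_z,e_z)=(y^k,e^k)$. If $z\notin Q$, put $y_z=\bigcup_k\sigma_k$. Whenever $z{\restriction}m$ contains exactly $k$ ones, $y_z{\restriction}m=y^k{\restriction}m$. So both maps are $R$-recursive, and (b) holds. ∎

Sets of type $F_\sigma$ give learners in the usual way. Suppose that a list of closed sets, each carrying an index, is given. The *elimination learner* outputs the index of the first set which the data seen so far have not refuted. It converges to the index of the first set containing the input, if there is one. It is recursive in any oracle computing the indices and the trees of the closed sets.

## 3 Format Versus Format

The central observation is that a trap for a symmetric format can imitate every regular labelling whose pattern is at most its own. The renaming is built during the diagonalization, which otherwise follows Gold [10] and Blum and Blum [2]. The learner is allowed to vary with the parameter.

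**Lemma 3.1** *Let $F$ be symmetric via $\Phi$. Let $(L_z)$ be a regular labelling with pattern $p$, and let $f$ with the labelling $(\tilde L_w)$ be a regular trap for $F$ with pattern $\tilde p\geq p$. Let $z\mapsto M_z$ be a continuous family of learners. Then there are $z$ and $S\in F(L_z)$ such that $M_z$ does not identify $L_z$ on $S$. The sequence $S$ can be taken arithmetical in any oracle computing $\Phi$, $f$, the two labellings and the family of learners.*

**Proof:** Write $L,H_q$ and $\tilde L,\tilde H_u$ for the bases and limits of the two labellings. The construction maintains binary strings $\sigma,\tau$ and a finite part $\pi$ of a renaming. All three are initially empty. The invariant is that for all $x\in\mathrm{dom}(\pi)$, $q\in Q\cap[\sigma]$ and $u\in Q\cap[\tau]$,

$$L(x)=\tilde L(\pi(x)),\qquad H_q(x)=L_q(x)=\tilde H_u(\pi(x))=\tilde L_u(\pi(x)).\tag{2}$$

At stage $n$, let $q=\sigma0^\infty$. Choose $u\in Q\cap[\tau]$ such that each cell of the trap at $u$ is at least as large as the corresponding cell of $(L_z)$ at $q$. This is automatic for the cells with $\tilde p_t\neq *$. For the others, the cell at $q$ is finite, so every $u\neq\tau0^\infty$ close enough to $\tau0^\infty$ will do.

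By (2), $\pi$ respects the cells. Extend it to a total renaming $\pi_n$ by mapping the remaining words of each cell at $q$, in increasing order, to unused words of the same cell at $u$. Remaining words with values $000$ or $111$ go to $\bot$ or $\top$, respectively. Then

$$\tilde L\circ\pi_n=L,\qquad\tilde H_u\circ\pi_n=H_q,\qquad\tilde L_u\circ\pi_n=L_q.\tag{3}$$

Hence $S_n=\Phi(\pi_n,f(u))$ belongs to $F(L_q)$. If $M_q$ does not identify $L_q$ on $S_n$, the lemma is proved.

Otherwise there is $m_n\geq n$ such that $M_q(S_n{\restriction}m_n)$ is an index of $L_q$. By continuity, this prefix and this output depend only on $q{\restriction}\ell$, $u{\restriction}\ell$ and $\pi_n{\restriction}\ell$ for some $\ell>n$. Take $\ell$ so large that these extend $\sigma$, $\tau$ and $\pi$. Replace $\pi$ by $\pi_n{\restriction}\ell$, and replace $\sigma$ and $\tau$ by $(q{\restriction}k)1$ and $(u{\restriction}k)1$. By (1) and (3), the invariant (2) holds again if $k\geq\ell,\|q\|,\|u\|$ is large enough.

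If all stages are completed, the strings converge to $z,w\notin Q$, and $\pi$ becomes a total renaming with $\tilde L\circ\pi=L$. So $S=\Phi(\pi,f(w))$ belongs to $F(L)$. For every $n$, the output $M_z(S{\restriction}m_n)$ is an index of a language different from $L$. Thus $M_z$ fails on $S$.

Every choice in the construction is subject to a condition of a fixed arithmetical complexity in the given oracle. So $S$ and all $S_n$ are arithmetical in it. ∎

**Theorem 3.2** *Let $F$ and $G$ be symmetric formats.*

(a) *If $\mathrm{Pat}(G)\subseteq\mathrm{Pat}(F)$, then $\mathrm{Lim}F[A]\subseteq\mathrm{Lim}G[A]$ on a cone. Indeed, one operator, recursive in a fixed oracle, turns every learner for $F$ into a learner for $G$ which learns at least the same languages.*

(b) *If $\mathrm{Pat}(G)\not\subseteq\mathrm{Pat}(F)$ and $F$ is nondegenerate, then $\mathrm{Lim}F[A]\not\subseteq\mathrm{Lim}G[A]$ for every $A$ in some cone.*

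**Proof:** Let $\Phi_F$ and $\Phi_G$ witness the symmetry.

(a): There are only countably many patterns. So one oracle $R_0$ computes $\Phi_F$ and, for each pattern of a regular trap for $F$, one trap with that pattern. Code pairs $(M,T)$ of a learner and a sequence as members of $\omega^\omega$. Fix a language $L$ and define $X$ and $Y$ as follows:

- $((M,T),R)\in X$ iff $T\in G(L)$ and $M$ identifies $L$ on every $S\in F(L)$ which is arithmetical in $R$.
- $((M,T),e)\in Y$ iff $W_e\neq L$, $T\in G(W_e)$ and $M$ identifies $W_e$ on every $S\in F(W_e)$.

There are countably many arithmetical definitions, and each makes $S$ a partial Borel function of $R$ with Borel domain. Hence $X$ is Borel.

Assume that case (b) of Lemma 2.4 holds, and write $y_z=(M_z,T_z)$. Then $z\mapsto T_z$ is a trap for $G$ with base $L$ and labels $L_q=W_{e_q}$. After a reparametrization arithmetical in $R$, applied also to $M_z$, it is regular. Its pattern lies in $\mathrm{Pat}(G)$ and hence in $\mathrm{Pat}(F)$.

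By Lemma 3.1 there are $z$ and a presentation $S\in F(L_z)$, arithmetical in $R$, on which $M_z$ does not identify $L_z$. If $z\in Q$, this contradicts the definition of $Y$. If $z\notin Q$, it contradicts the definition of $X$.

So case (a) holds for every $L$ and gives an $F_\sigma$ set $E_L$. Write each $E_L$ as a countable union of closed sets, give these an index of $L$, and let $Z$ compute the resulting list.

Suppose that $M$ learns $\{D\}$ from $F$ and that $T\in G(D)$. Then $(M,T)\in E_D$, and $(M,T)\notin E_L$ for all $L\neq D$. Thus the elimination learner, run on $(M,T)$, identifies $D$. As a learner reading $T$, it is uniformly recursive in $M\oplus Z$.

(b): Since $\mathrm{Pat}(F)$ is closed downward, $G$ has a regular trap $g$, with labelling $(L_z)$ and base $L$, whose pattern $p$ is not in $\mathrm{Pat}(F)$.

First it is shown that $L_z$ can be learned from $F$ when $z$ is supplied as a second input. Suppose that no $F_\sigma$ set contains the first of the sets

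$$\{(z,S):z\notin Q,\ S\in F(L)\},\qquad\{(q,S):q\in Q,\ S\in F(L_q)\}$$

and avoids the second. Lemma 2.4 then gives a continuous map $w\mapsto(h(w),f(w))$, where $h$ is a reparametrization and $f$ is a trap for $F$ with labelling $(L_{h(w)})$. By Lemma 2.3, a further reparametrization makes this trap regular with pattern $p$, a contradiction.

So such an $F_\sigma$ set exists. Give its closed pieces an index of $L$, and give each closed set $\{(z,S):z=q\}$, for $q\in Q$, an index of $L_q$. The elimination learner $M^*$ for this list identifies $L_z$ on $(z,S)$ whenever $S\in F(L_z)$.

As $F$ is nondegenerate, some learner $M^\circ$ learns two different languages $U,V$ from $F$. For a language $D$, let $D^{[i]}$ be the language of pairs whose column $0$ is $D$, whose column $i+1$ is $V$, and whose other columns are $U$. There are uniformly $K$-recursive renamings $\pi_i$ with $D\circ\pi_i=D^{[i]}$ for all $D$.

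Let $A$ compute $K'$, $\Phi_F$, $\Phi_G$, $M^*$, $M^\circ$ and the trap. Slowing down partial machines gives a uniformly $A$-recursive list $N_0,N_1,\dots$ of total learners such that every class in $\mathrm{Lim}G[A]$ is learned by one of them.

For each $i$, define $z_i$ in stages. At the start of a stage a prefix $\sigma$ is given; let $q=\sigma0^\infty$. Run $N_i$ on $\Phi_G(\pi_i,g(q))$ and append one zero to $z_i$ per step. Continue until $N_i$ outputs an index of $L_q^{[i]}$ on a prefix longer than $|\sigma|$, which can be recognized with $K'$. Then append enough zeros to preserve this computation, append a one, and start the next stage. The sequences $z_i$ are uniformly $A$-recursive.

If a stage never ends, then $z_i=q$, and $N_i$ almost never outputs an index of $L_q^{[i]}$. If all stages end, then $z_i\notin Q$, and $N_i$ infinitely often outputs indices of languages other than $L^{[i]}$. In both cases $N_i$ fails on the presentation $\Phi_G(\pi_i,g(z_i))$. Therefore

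$$\mathcal L=\{L_{z_i}^{[i]}:i\in\omega\}\notin\mathrm{Lim}G[A].$$

From an $F$-presentation of a member of $\mathcal L$, the map $\Phi_F$ produces $F$-presentations of all its columns. The least $j$ for which $M^\circ$ currently conjectures $V$ on column $j+1$ converges to $i$. Running $M^*$ on $z_i$ and the presentation of column $0$ gives an index of $L_{z_i}$ in the limit, and hence one of $L_{z_i}^{[i]}$. So $\mathcal L\in\mathrm{Lim}F[A]$. ∎

Patterns also describe which classes are learnable. The next theorem extends the noneffective form of Angluin's characterization [1] to every symmetric format.

A *$p$-obstruction* in $\mathcal L$ consists of a language $L\in\mathcal L$ and a nonempty set $\mathcal O$ of pairs $(H,D)$, with $H\subseteq\omega$ and $D\in\mathcal L-\{L\}$, such that every $(H,D)\in\mathcal O$ satisfies the following:

- Cell $t$ of $(L,H,D)$ has at most $p_t$ elements for each $t$, where "at most $*$" means finitely many.
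- For every $n$ there is $(H_1,D_1)\in\mathcal O$ with $H_1{\restriction}n=D_1{\restriction}n=H{\restriction}n$.

For $p=(\infty,0,0;0,0,0)$ this forces $H=L$. It then says that every finite part of $L$ lies in a proper sublanguage of $L$ from $\mathcal L$, which is the failure of Angluin's condition.

**Theorem 3.3** *Let $F$ be symmetric. A class $\mathcal L$ belongs to $\mathrm{Lim}F[A]$ for some $A$ iff it has no $p$-obstruction with $p\in\mathrm{Pat}(F)$.*

**Proof:** Suppose that $\mathcal L$ has no learner. Then there is $L\in\mathcal L$ such that every $F_\sigma$ superset of $F(L)$ meets some $F(D)$ with $D\in\mathcal L-\{L\}$, since otherwise an elimination learner would succeed. Lemmas 2.4 and 2.3 give a regular trap with base $L$ and labels in $\mathcal L$. Its pairs $(H_q,L_q)$ form an obstruction for its pattern.

Conversely, take a $p$-obstruction, a regular trap for $F$ with pattern at least $p$, and a learner $M$. Carry out the construction of Lemma 3.1 with this fixed $M$, using pairs from $\mathcal O$ in place of $(H_q,L_q)$. The string $\sigma$ is not needed. After a stage which used $(H,D)$, choose the next pair so that both its components agree with $H$ on the new domain of $\pi$. This keeps (2) true for the pair in use. The construction yields a presentation of a member of $\mathcal L$ on which $M$ fails. ∎

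In particular, a symmetric format is degenerate iff it has the pattern

$$p^{\deg}=(0,\infty,0;\ 0,\infty,0).$$

Indeed, for any languages $L\neq D$, the single pair $(D,D)$ is a $p^{\deg}$-obstruction. Conversely, in the class consisting of the even numbers and the odd numbers, every pair $(H,D)$ of a $p$-obstruction has $H=D$, which forces $p\geq p^{\deg}$.

## 4 The Possible Models of Noise

By definition, $\mathrm{Pat}(F)$ is closed downward. There is no further restriction.

**Theorem 4.1** *Every downward closed set $\mathcal D$ of patterns equals $\mathrm{Pat}(F)$ for a symmetric format $F$ in which each presentation determines its language.*

**Proof:** First a *standard labelling* is constructed for each pattern $p$. Its words are codes of triples $(t,q,j)$, where $t$ names a cell, $q\in Q$ and $j<p_t$. If $p_t=*$, the bound is $j\leq\|q\|$ instead. There is one exception: if $t\in\{100,011\}$ and $p_t$ is a number, then only $q=0^\infty$ is used. All other numbers belong to none of the languages.

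Let $O_q=[q{\restriction}\|q\|]$. For a word $x=(bcd,q,j)$ and $r\in Q$, put $L(x)=b$ and

$$L_r(x)=\begin{cases}d&\text{if } r=q;\\ c&\text{if } r\in O_q-\{q\},\text{ and } c=d \text{ or } r{\restriction}j=q{\restriction}j;\\ b&\text{otherwise.}\end{cases}$$

All these sets are recursive. Away from $q$, the value $L_r(x)$ agrees with a locally constant function of $r$ whose value at $q$ is $c$. So the limits exist, with $H_q(x)=c$ and $H_r(x)=L_r(x)$ for $r\neq q$.

For $t\notin\{100,011\}$, cell $t$ at $r$ therefore consists exactly of the words $(t,r,j)$. Cell $100$ at $r$ consists of the words $(100,q,j)$ for the finitely many $q$ with $r\in O_q$, together with finitely many words $(101,q,j)$. If $p_{100}$ is a number, words of the second kind do not exist and only $q=0^\infty$ contributes. Cell $011$ is treated in the same way. Thus the labelling is regular with pattern $p$. Denote it by $(L^p_z)$, with base $L^p$ and limits $H^p_q$.

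If $\mathcal D$ is empty, take the informant. It has no trap, since the labels would depend continuously on $z$. Otherwise let $F(D)$ consist of the codes of all triples $(p,\pi,z)$ with $p\in\mathcal D$ and $L^p_z\circ\pi=D$. These sets are Borel and pairwise disjoint. They are nonempty because $\pi$ may take only the values $\bot$ and $\top$. Composition of renamings shows that $F$ is symmetric. The traps $z\mapsto(p,\mathrm{id},z)$ show that $\mathcal D\subseteq\mathrm{Pat}(F)$.

Conversely, let $w\mapsto(p(w),\pi_w,z(w))$ be a regular trap with labelling $(D_w)$ and base $D$. Work inside a cylinder on which $p(w)=p$ is constant. For each $q\in Q$, the closed set $\{w:z(w)=q\}$ is nowhere dense, since $D_w$ would be continuous on its interior.

By the Baire category theorem, $w\notin Q$ and $z(w)\notin Q$ hold together for a dense set of $w$. There $L^p\circ\pi_w=D$, and by continuity this equation holds throughout the cylinder. For $w\in Q$ it follows from $D_w\neq D$ that $z(w)\in Q$.

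Approach $w\in Q$ by points $v\in Q$ with $z(v)\neq z(w)$. This shows that $\lim_{v\to w}D_v=H^p_{z(w)}\circ\pi_w$. Hence $\pi_w$ maps each cell at $w$ one-one into the same cell at $z(w)$. So the pattern of the trap is at most $p$ and belongs to $\mathcal D$. ∎

**Corollary 4.2**

(a) *The nondegenerate symmetric formats, taken up to equivalence and ordered by learning power on a cone, are anti-isomorphic to the downward closed sets of patterns omitting $p^{\deg}$, ordered by inclusion.*

(b) *Each equivalence type is specified by a finite list of patterns, and inclusion is decidable from these lists. In particular, there are only countably many types.*

(c) *Every infinite sequence $F_0,F_1,\dots$ of symmetric formats has $m<n$ with $\mathrm{Lim}F_n[A]\subseteq\mathrm{Lim}F_m[A]$ on a cone.*

**Proof:** Part (a) combines Theorems 3.2 and 4.1. The degenerate formats form one further type.

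The other parts use two facts about well-quasi-orders [11]. They are closed under finite products. Also, the finite subsets of a well-quasi-order are well-quasi-ordered by the relation that each element of the first lies below an element of the second.

The sizes are well-ordered, so only finitely many patterns are minimal outside $\mathrm{Pat}(F)$. They form the list for $F$. Now $\mathrm{Pat}(G)\subseteq\mathrm{Pat}(F)$ iff each pattern in the list for $F$ lies above one in the list for $G$. This proves (b).

It also follows that $\mathrm{Pat}(F)$ consists of the patterns in a finite union of boxes, where a box is a product of six initial segments of the sizes. The boxes are well-quasi-ordered by inclusion. So $\mathrm{Pat}(F_m)\subseteq\mathrm{Pat}(F_n)$ for some $m<n$, which proves (c). ∎

The invariant can be calculated for the inaccurate texts of [9]. For $a\in\omega$, let $\mathrm{Intr}_a$ be the format of texts containing at most $a$ different additional words, and let $\mathrm{Omit}_a$ be the format of texts missing at most $a$ words.

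**Theorem 4.3** *The patterns of these formats are*

$$\begin{aligned}\mathrm{Pat}(\mathrm{Intr}_a)&=\{p:\ p_{100}\leq a,\ p_{011}\leq a,\ p_{001}=0\},\\ \mathrm{Pat}(\mathrm{Omit}_a)&=\{p:\ p_{100}\leq a,\ p_{011}+p_{001}\leq a\}.\end{aligned}$$

*So for $a\geq1$, on a cone, $a$ omissions are strictly more harmful than $a$ intrusions.*

**Proof:** Take a regular trap $f$, and let $E_z$ be the set of words in $f(z)$. For $z\notin Q$ this is a finite variant of $L$. By the Baire category theorem there is a set $E$ such that the points $z\notin Q$ with $E_z=E$ are dense in some cylinder. Work inside this cylinder.

The condition $x\in E_z$ is open. So $E_z\subseteq E$ everywhere, and each finite part of $E$ lies in $E_z$ on a dense open set. Every $q\in Q$ is therefore approached by points $r\in Q$ with $E_r\to E$.

For omissions it follows that $E\subseteq L\cap H_q$, and that $L-E$ and $L_q-E$ have at most $a$ elements each. This gives the stated bounds. For intrusions, $L$, $H_q$ and $L_q$ are subsets of $E$, and $E-L$ and $E-H_q$ have at most $a$ elements each. This bounds $p_{011}$ and $p_{100}$. Cell $001$ lies in the finite set $E-L$, so (1) gives $p_{001}=0$.

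Conversely, take the standard labelling of a pattern satisfying the bounds. Then $p_{101}=p_{010}=0$. A word $(110,q,j)$ lies in $L_z$ iff $z\neq q$, so a text of the words of this kind in $L_z$ can be produced continuously from $z$. This is a trap for $\mathrm{Omit}_a$. For $\mathrm{Intr}_a$, add all words $(100,0^\infty,j)$ and $(011,0^\infty,j)$ to the text. ∎

## 5 Noise on Single Words

Suppose that each word has its own record of observations. Errors in different records are unrelated, except that all records obey one common level of noise, which the learner does not know.

**Definition 5.1** A *wordwise* format is given by nonempty Borel sets $P_0\subseteq P_1\subseteq\dots$ and $N_0\subseteq N_1\subseteq\dots$ of *records* in $\omega^\omega$. A family $(T_x)_{x\in\omega}$ of records presents $L$ iff there is a *level* $k$ such that $T_x\in P_k$ for all $x\in L$ and $T_x\in N_k$ for all $x\notin L$.

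Let $P=\bigcup_kP_k$ and $N=\bigcup_kN_k$. The *type* of the format is $(i,j)$, where

$$i=\begin{cases}0&\text{if the closure of every } P_k \text{ is disjoint from } N;\\ 2&\text{if some } P_k \text{ has no } F_\sigma \text{ superset disjoint from } N;\\ 1&\text{otherwise,}\end{cases}$$

and $j$ is defined in the same way with the two sequences exchanged.

Wordwise formats are symmetric: copy the record of $\pi(x)$, using fixed members of $P_0$ and $N_0$ for $\top$ and $\bot$. Up to recursive translations in both directions, the models of Gold and Stephan are wordwise, with the following binary records.

| Format | Records of members | Records of nonmembers | Type |
|---|---|---|---|
| informant | $1^\infty$ | $0^\infty$ | $(0,0)$ |
| text | at least one $1$ | $0^\infty$ | $(1,0)$ |
| noisy text | infinitely many ones | no $1$ after position $k$ | $(2,0)$ |
| noisy informant | eventually $1$ | eventually $0$ | $(1,1)$ |
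| very noisy text | infinitely many ones | eventually $0$ | $(2,1)$ |

For the texts, the record of $x$ marks the occurrences of $x$. In the other direction, output $x$ once for each $n\geq x$ with $T_x(n)=1$. For the noisy informant, the record lists the most recent claim about $x$.

The *mirror image* of a format presents $L$ as the original format would present its complement. It has type $(j,i)$.

**Theorem 5.2** *Let $v_0=(0,0,0)$, $v_1=(\infty,0,0)$ and $v_2=(\infty,\infty,\infty)$. A wordwise format $F$ of type $(i,j)$ has $\mathrm{Pat}(F)=\{p:p\leq(v_i;v_j)\}$.*

**Proof:** Let $f$ be a regular trap with pattern $p$, and write $f_x(z)$ for the record of $x$.

Suppose that $p_{110}>0$. By the Baire category theorem there is $k$ such that the points $z\notin Q$ where $f(z)$ presents $L$ at level $k$ are dense in a cylinder. Take $q\in Q$ in this cylinder and $x$ in cell $110$ at $q$. Then $f_x(q)$ lies both in $N$ and in the closure of $P_k$. So $i\geq1$.

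Suppose that $p_{100}>0$ or $p_{101}>0$. Take $q\in Q$ and $x\in L-H_q$. By (1) there is a cylinder $U$ on which $f_x$ maps $Q$ into $N$ and all other points into $P$. If $i<2$, then $P$ has an $F_\sigma$ superset disjoint from $N$. This makes $U-Q$ an $F_\sigma$ set, contrary to the Baire category theorem. So $i=2$. The same arguments apply to $j$, and hence $p\leq(v_i;v_j)$.

For the converse, assume $(i,j)\neq(0,0)$ and take the standard labelling for $(v_i;v_j)$. For $x\in L$ let $B_x=\{q\in Q:x\notin L_q\}$. It suffices to find continuous maps $f_x$ sending $B_x$ into $N$ and all other points into $P$, such that for each fixed $z$ the levels are bounded in $x$. The words outside $L$ are handled in the same way with $P$ and $N$ exchanged, and the numbers in none of the languages get a constant record.

If $i=0$, then $L$ is empty.

If $i=1$, each $B_x$ is a singleton $\{q\}$. Fix records $u_m\in P_k$, for one $k$, which converge to a record $u\in N$. Put $f_x(q)=u$, and put $f_x(z)=u_m$ if $z$ first differs from $q$ at position $m$.

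If $i=2$, Lemma 2.4 gives $k$ and a continuous map $g$ sending $Q$ into $N$ and all other points into $P_k$. Put $f_x=g\circ h_x$, where

$$h_x(z)(n)=1\quad\Leftrightarrow\quad z(n)=1\ \text{ or }\ (z{\restriction}n)0^\infty\notin B_x.$$

Then $h_x(z)\in Q$ iff $z\in B_x$. For $q\in B_x$, the sequence $h_x(q)$ is zero from position $\|q\|$ on. So for each fixed $q$ only finitely many records $f_x(q)$ with $q\in B_x$ occur, and their levels are bounded. All other records $f_x(z)$ lie in $P_k$. ∎

**Corollary 5.3** *Every wordwise format is equivalent to exactly one of nine formats: informant, noisy informant, text, noisy text, very noisy text, the mirror images of the last three, and a degenerate format.*

This also explains the special position of noisy text in [18]. Say that a format has a *single level* if $P_k=P$ and $N_k=N$ for all $k$. Such a format cannot have type $(2,0)$, because for $j=0$ the complement of the closure of $N$ is an open superset of $P$. So noisy text is equivalent to no single-level format, however complicated its records are.

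## 6 Partial Identification

A learner, which may now also output "?", *partially identifies* $L$ on $T$ if it outputs exactly one index infinitely often and this is an index of $L$ [17]. The corresponding collection of classes is $\mathrm{Part}F[A]$.

Let $F^{\lim}$ be the format whose presentations of $L$ are the sequences $(T_s)_{s\in\omega}$ converging pointwise to a member of $F(L)$. The next theorem is the analogue, one level higher, of Stephan's equation $\mathrm{NoisyInf}[A]=\mathrm{FinInf}[A']$. It holds for every oracle. Its proof uses Friedberg's jump inversion [8]; Brattka [3] studies this kind of exchange between limits and jumps in general.

**Theorem 6.1** *$\mathrm{Part}F^{\lim}[A]=\mathrm{Lim}F[A']$ for all formats $F$ and all oracles $A$. Both conversions of learners are uniform.*

**Proof:** ($\supseteq$): Let $M$ be an $A'$-recursive learner, and let $V=(T_s)$ converge to a presentation $T$ on which $M$ succeeds. Exactly one pair $(e,m)$ has the property that $m$ is least with $M(T{\restriction}n)=e$ for all $n\geq m$.

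This property is uniformly $\Pi_1$ in $(V\oplus A)'$. So it can be written as $(\forall k)(\exists l)\,\psi(e,m,k,l)$, with $\psi$ recursive in $V\oplus A$. Assign to the pairs $(e,m)$ pairwise different indices of $W_e$. The partial learner outputs the index of $(e,m)$ for the $n$-th time after it has found witnesses $l$ for all $k\leq n$.

($\subseteq$): Let $M$ be an $A$-recursive partial learner. Given $T$, construct a function $V$ on pairs $(s,x)$ by finite extensions. At step $n$, an extension is *allowed* if each new entry at a pair $(s,x)$ with $x<n$ equals $T(x)$. Ask $A'$ whether some allowed extension forces $n\in(V\oplus A)'$, and take one if so. In either case add one more allowed entry.

Later extensions are also allowed at step $n$. Therefore the answers compute $(V\oplus A)'$ uniformly from $T\oplus A'$. Furthermore $\lim_sV(s,x)=T(x)$ for all $x$.

The set of indices which $M$ outputs only finitely often on $V$ is r.e. in $(V\oplus A)'$. The new learner enumerates this set as far as its data permit and outputs the least index not yet enumerated. It converges to the index which $M$ outputs infinitely often. ∎

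Let CoTxt be the mirror image of text. A very noisy text for $L$ translates recursively into a $\mathrm{CoTxt}^{\lim}$-presentation: keep $x$ at position $\langle x,n\rangle$ until $x$ occurs after time $n$, and then replace it by $\#$. Conversely, $x\in L$ is a $\Pi_2$ condition on such a presentation. Listing $x$ each time this condition is confirmed one step further gives a very noisy text.

**Corollary 6.2** *For every oracle $A$, a class $\mathcal L$ is partially identifiable from very noisy text with $A$ iff $\mathcal L\in\mathrm{LimCoTxt}[A']$. This holds for some $A$ iff every $L\in\mathcal L$ has a finite set of nonmembers which meets every proper superset of $L$ in $\mathcal L$.*

The second statement follows from Theorems 3.3 and 5.2. Stephan's counterexample [18, Example 6.5] consists of $\emptyset$ and the final segments of $\omega$. Its complements are $\omega$ and the finite initial segments, to which Gold's argument applies.

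**Theorem 6.3** *Let $F$ be a wordwise format with a single level. Then $\mathrm{Part}F[A]=\mathrm{Lim}G[A']$ on a cone, where $G$ is one of the seven formats in Corollary 5.3 other than noisy text and its mirror image. Furthermore, RE is partially identifiable from $F$ with some oracle iff $F$ translates into the noisy informant.*

**Proof:** Define $(i,j)$ anew, one Borel level higher. Let $i=0$ if $P$ has a $\mathbf\Pi^0_2$ superset disjoint from $N$, let $i=2$ if it has no $\mathbf\Sigma^0_3$ superset disjoint from $N$, and let $i=1$ otherwise. Define $j$ with $P$ and $N$ exchanged. Taking complements shows that $(0,2)$ and $(2,0)$ are impossible. Let $G$ be the format of type $(i,j)$ from Section 5.

Wadge's game argument [13, Section 21.E] shows the following for each Borel set $B\subseteq\omega^\omega$. Either a continuous map sends $B$ into $P$ and its complement into $N$, or a continuous map sends $P$ outside $B$ and $N$ into $B$. Hence, if $i\geq1$, every $\mathbf\Sigma^0_2$ condition can be turned continuously into a record which lies in $P$ if the condition holds and in $N$ otherwise. If $i=2$, the same is true of $\mathbf\Pi^0_3$ conditions. The corresponding statements hold for $j$.

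By symmetry assume $i\geq j$. Let $Z$ compute $K$, the separating sets and the countably many continuous maps used below. Let $A\geq_TZ$.

For an $F$-presentation $T$ of $L$, the separating sets give the following complexity of $L$, uniformly relative to $(T\oplus Z)'$:

- recursive for type $(0,0)$;
- r.e. for type $(1,0)$;
- $\Delta_2$ for type $(1,1)$;
- $\Pi_2$ for type $(2,1)$.

In each case the jump computes a $G$-presentation. By the limit lemma, $F$ translates $Z$-recursively into $G^{\lim}$. Theorem 6.1 gives $\mathrm{Lim}G[A']\subseteq\mathrm{Part}F[A]$.

For type $(0,0)$ this is an equality, since the left side contains RE. For types $(1,0)$ and $(2,1)$, the statement $x\in L$ is a $\Sigma_2$ or a $\Pi_3$ condition, respectively, on $G^{\lim}$-presentations. So $G^{\lim}$ also translates into $F$, and equality follows.

For type $(1,1)$, let $G_e$ be the format which presents $D$ by the texts for $\{x:D(x)=W_e(x)\}$. On $G_e^{\lim}$-presentations, $x\in D$ is a $\Sigma_2$ condition if $x\in W_e$, and $x\notin D$ is one if $x\notin W_e$. So $G_e^{\lim}$ translates into $F$, $Z$-recursively and uniformly in $e$. If $\mathcal L\in\mathrm{Part}F[A]$, Theorem 6.1 gives uniformly $A'$-recursive learners $M_e$ for $\mathcal L$ from $G_e$.

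Call $(e,\sigma)$ *locked* if $W_{M_e(\sigma)}=W_e$ and $M_e(\sigma\tau)=M_e(\sigma)$ for all $\tau$. This is decidable in $A''$. If $W_e\in\mathcal L$, then $M_e$ identifies $W_e$ on all texts for $\omega$. So the locking sequence lemma [2] gives a locked pair $(e,\sigma)$.

If $(e,\sigma)$ is locked and $D\in\mathcal L$ agrees with $W_e$ on the words in $\sigma$, then $\sigma$ extends to a $G_e$-presentation of $D$, and so $D=W_e$. A learner with oracle $A''$ can therefore wait for a locked pair which agrees in this sense with its informant and make the single guess $e$. Thus $\mathcal L\in\mathrm{FinInf}[A'']$, which equals $\mathrm{Lim}G[A']$ by [18, Corollary 2.2].

For type $(2,2)$, let $U\neq V$ be languages and let $B$ be a $\mathbf\Pi^0_3$ set which is not $\mathbf\Sigma^0_3$. Working word by word gives a continuous map sending $B$ into $F(U)$ and its complement into $F(V)$. The condition that a learner outputs some index of $U$ infinitely often is $\mathbf\Sigma^0_3$. So no learner partially identifies both $U$ and $V$, and both sides of the equation consist of the classes with at most one member.

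Finally, every type other than $(0,0)$ has a trap, so RE is not learnable from the corresponding $G$. If RE is partially identifiable from $F$, the type is therefore $(0,0)$. Then $L(x)$ is uniformly computable in the limit from $T\oplus Z$, which gives a translation into the noisy informant. The converse follows from [18, Theorem 6.4]. ∎

So among the single-level wordwise formats, the noisy informant is the least informative one from which all languages can be partially identified.

## References

[1] Angluin, D. (1980), Inductive inference of formal languages from positive data, *Information and Control* **45**, pp. 117–135.

[2] Blum, L., and Blum, M. (1975), Toward a mathematical theory of inductive inference, *Information and Control* **28**, pp. 125–155.

[3] Brattka, V. (2018), A Galois connection between Turing jumps and limits, *Logical Methods in Computer Science* **14**(3).

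[4] de Brecht, M., and Yamamoto, A. (2008), Topological properties of concept spaces, *in* "Proceedings of the 19th International Conference on Algorithmic Learning Theory", Springer.

[5] Case, J., Jain, S., and Sharma, A. (2001), Synthesizing noise-tolerant language learners, *Theoretical Computer Science* **261**, pp. 31–56.

[6] Case, J., Jain, S., and Stephan, F. (2000), Vacillatory and BC learning on noisy data, *Theoretical Computer Science* **241**, pp. 115–141.

[7] Case, J., and Kötzing, T. (2013), Topological separations in inductive inference, *in* "Proceedings of the 24th International Conference on Algorithmic Learning Theory", Springer.

[8] Friedberg, R. (1957), A criterion for completeness of degrees of unsolvability, *Journal of Symbolic Logic* **22**, pp. 159–160.

[9] Fulk, M., and Jain, S. (1989), Learning in the presence of inaccurate information, *in* "Proceedings of the 2nd Annual Workshop on Computational Learning Theory", pp. 175–188, Morgan Kaufmann.

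[10] Gold, E. M. (1967), Language identification in the limit, *Information and Control* **10**, pp. 447–474.

[11] Higman, G. (1952), Ordering by divisibility in abstract algebras, *Proceedings of the London Mathematical Society* (3) **2**, pp. 326–336.

[12] Jain, S. (1994), Program synthesis in the presence of infinite number of inaccuracies, *in* "Proceedings of the 5th Workshop on Algorithmic Learning Theory", Springer.

[13] Kechris, A. S. (1995), "Classical Descriptive Set Theory", Springer, New York.

[14] Kechris, A. S., Louveau, A., and Woodin, W. H. (1987), The structure of σ-ideals of compact sets, *Transactions of the American Mathematical Society* **301**, pp. 263–288.

[15] Kelly, K. T. (1996), "The Logic of Reliable Inquiry", Oxford University Press, New York.

[16] Martin, D. A. (1975), Borel determinacy, *Annals of Mathematics* **102**, pp. 363–371.

[17] Osherson, D., Stob, M., and Weinstein, S. (1986), "Systems that Learn", MIT Press, Cambridge, Massachusetts.

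[18] Stephan, F. (1996), Noisy inference and oracles, Forschungsberichte Mathematische Logik 19, Universität Heidelberg. Journal version: *Theoretical Computer Science* **185** (1997), pp. 129–157. Statement numbers refer to the report.
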